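\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\M}{\mathcal{M}}

\title{\LARGE\bf Leader-follower synchronization of boundary-controlled wave PDEs: a short proof by energy and d'Alembert's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader and several followers, each governed by a wave PDE with one damped end, are coupled by the boundary protocol of Aguilar, Orlov and Pisano. The follower graph is undirected and connected, and at least one follower hears the leader. Exponential pointwise synchronization of classical solutions is derived from one energy identity and d'Alembert's formula. The proof needs only a positive proportional gain and a nonnegative derivative gain. It yields every decay rate asserted by those authors, with an explicit prefactor. A second short argument gives their input-to-state stability (ISS) estimate, with the same rate and disturbance gains. Two of the original constants are false as printed. The synchronization prefactor is recovered when the smallest eigenvalue of the proportional gain matrix is at least one, and is replaced otherwise. The coefficient of the initial state in the ISS estimate is corrected.
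\end{abstract}

\section{Introduction}

The aim of \emph{leader-follower consensus} is to make a group of agents reproduce the motion of one distinguished agent, although each of them sees only its neighbors. For distributed parameter agents, it is natural to require that only boundary values be exchanged.

In \cite{LiRao}, coupled wave equations were synchronized exactly by boundary control. Boundary interaction rules were studied in \cite{Pilloni} for diffusion processes and in \cite{Chen} for disturbed wave processes. In \cite{Xia}, synchronization of a broad class of linear networks was reduced to the stability of single-agent loops.

The closest work is that of Aguilar, Orlov and Pisano \cite{AOP}, whose two theorems are reproved here. There, a protocol with proportional gain $k_1$ and derivative gain $k_2$ was analyzed by adding two auxiliary functionals to the energy. The resulting cross terms were absorbed by Young's inequality, at the price of lower bounds on the gains, and the pointwise estimate was then drawn from the Poincar\'e and Agmon inequalities.

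The synchronization proof below uses no auxiliary functional and has no cross terms to absorb. Multiplying the tracking error by $e^{\alpha t/2}$ creates a single source of energy, proportional to the kinetic energy. By d'Alembert's formula, the damped end removes at least as much as this source supplies, apart from the first and the last unit of time. Under the assumptions of \cite{AOP} on the graph and the data, the contributions are the following.

i. Exponential pointwise consensus is proved for all $k_1>0$, $k_2\ge0$, with an explicit prefactor and a range of rates containing all those of \cite[Theorem~1]{AOP}.

ii. Exponential ISS is proved for the same gains with one auxiliary functional. Under the tuning rules of \cite[Theorem~2]{AOP}, the rate and disturbance gains stated there follow.

iii. The prefactor of \cite[Theorem~1]{AOP} is recovered when $k_1\lambda_m\ge1$, where $\lambda_m$ is the least eigenvalue of the coupling matrix. Counterexamples show that it can fail when $k_1\lambda_m<1$, and that the initial-state term in \cite[Theorem~2]{AOP} needs a coefficient larger than one.

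The tools are classical. Exponential rescaling is a standard device. Characteristics were applied to boundary damping in \cite{QR}, and to explicit observability and decay estimates in \cite{HLP}. The ISS proof belongs to the multiplier method \cite{Komornik}. Its affine weight, which does not vanish at the elastically attached end, is borrowed from the treatment of a single undisturbed string in \cite{KGBS} and \cite[Ch.~7]{KS}.

Section~\ref{s2} fixes the notation and settles solvability. Synchronization is proved in Section~\ref{s3} and ISS in Section~\ref{s4}. Section~\ref{s5} evaluates the rates on an example, and Section~\ref{s6} concludes. Equation numbers of \cite{AOP} refer to its arXiv version.

\section{Mathematical Preliminaries and Notation}\label{s2}

\subsection{Basic definitions and properties}

The spaces $L_2,H^1,H^2$ consist of vector functions on $(0,1)$. The Euclidean norm is $|\cdot|$, the $L_2$-norm is $\|\cdot\|$, and $\int$ without limits means $\int_0^1dx$. The time argument is often omitted, so that $z(1)$ means $z(1,t)$. The essential supremum over $[0,t]$ is denoted by $E_s(\cdot)$. For $\phi\in H^1$ and $p,q>0$, the Cauchy--Schwarz inequality gives
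\begin{equation}\label{cs}
\max_{[0,1]}|\phi|^2\le\big(\|\phi_x\|+|\phi(1)|\big)^2\le\Big(\frac1p+\frac1q\Big)\big(p\|\phi_x\|^2+q|\phi(1)|^2\big).
\end{equation}

Let $c>0$, and let $A,B$ be symmetric positive semidefinite matrices. Every system below is an instance of
\begin{equation}\label{P}
z_{tt}=z_{xx}+f,\qquad z_x(0)=cz_t(0)+\psi_0,\qquad z_x(1)=-Az(1)-Bz_t(1)+\psi_1 .
\end{equation}
Put $X=H^1\times L_2$. A solution is \emph{classical} if $(z,z_t)$ is continuous in $H^2\times H^1$ and continuously differentiable in $X$. It is \emph{weak} if $(z,z_t)$ is continuous in $X$ and, for all $\chi\in H^1$,
\begin{equation}\label{weak}
\frac{d}{dt}\Big[\int\chi^Tz_t+c\chi(0)^Tz(0)+\chi(1)^TBz(1)\Big]
=\int(\chi^Tf-\chi_x^Tz_x)+\chi(1)^T\big(\psi_1-Az(1)\big)-\chi(0)^T\psi_0
\end{equation}
in the sense of distributions.

Two textbook facts are used \cite[Secs.~1.4 and 4.2]{Pazy}. First, an operator $\mathcal A$ on a Hilbert space has dense domain $D$ and generates a $C_0$-semigroup if $\langle\mathcal AZ,Z\rangle\le\frac12\langle Z,Z\rangle$ on $D$ and $I-\mathcal A$ is onto (Lumer--Phillips). Second, for $Z(0)\in D$ and $G$ of class $C^1$, the equation $\dot Z=\mathcal AZ+G$ then has a unique $C^1$ solution with values in $D$, given by variation of constants. The next lemma is routine. It supplies the solvability for which \cite{AOP} refers to other papers.

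\begin{lemma}\label{wp}
(a) If $f,\psi_0,\psi_1$ vanish and the initial state lies in $H^2\times H^1$ and satisfies the boundary conditions, then \eqref{P} has a unique global classical solution.

(b) If $f\in L^{loc}_\infty(L_2)$, $\psi_0,\psi_1\in C^2$ and the initial state lies in $X$, then \eqref{P} has a unique global weak solution. On each $[0,T]$ it is a uniform limit in $X$ of classical solutions with the same $\psi_0,\psi_1$ and with in-domain terms tending to $f$ in $L_2(0,T;L_2)$.
\end{lemma}

\begin{IEEEproof}
(a) Give $Z=(\phi,\eta)\in X$ the squared norm $\|\phi\|^2+\|\phi_x\|^2+\|\eta\|^2+\phi(1)^TA\phi(1)$. Let $\mathcal AZ=(\eta,\phi_{xx})$ on the set $D$ of states described in (a). Integration by parts yields
\[
\langle\mathcal AZ,Z\rangle=\int\phi^T\eta-c|\eta(0)|^2-\eta(1)^TB\eta(1)\le\tfrac12\langle Z,Z\rangle .
\]
The equation $(I-\mathcal A)Z=(\phi_*,\eta_*)$ amounts to $\eta=\phi-\phi_*$ together with
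\[
\int(\chi^T\phi+\chi_x^T\phi_x)+c\chi(0)^T\phi(0)+\chi(1)^T(A+B)\phi(1)
=\int\chi^T(\phi_*+\eta_*)+c\chi(0)^T\phi_*(0)+\chi(1)^TB\phi_*(1)
\]
for all $\chi\in H^1$. The Riesz representation theorem solves it, so the two facts above apply.

(b) Subtracting $\ell=x(1-x)^2\psi_0-x^2(1-x)\psi_1$ from $z$ removes the boundary disturbances and replaces $f$ by $f+\ell_{xx}-\ell_{tt}$. Approximate the new initial state by elements of $D$, and the new in-domain term by $C^1$ functions of time in $L_2(0,T;L_2)$. By variation of constants, the classical solutions converge uniformly in $X$, and \eqref{weak} passes to the limit. For uniqueness, integrate \eqref{weak} in time. This shows that the time primitive of the difference of two weak solutions is a classical solution with zero data, so it vanishes.
\end{IEEEproof}

\subsection{Graph definitions and properties}

Let $\mathcal L$ be the Laplacian of an undirected graph on the followers $1,\dots,n$. Put $a_{i0}=1$ if follower $i$ hears the leader and $a_{i0}=0$ otherwise, and let $\M=\mathcal L+\mathrm{diag}(a_{10},\dots,a_{n0})$. The quadratic form of $\M$ is $\sum_{\text{edges}}(s_i-s_j)^2+\sum_ia_{i0}s_i^2$. Hence $\M$ is positive definite if the graph is connected and some $a_{i0}=1$. Its least and greatest eigenvalues are denoted by $\lambda_m$ and $\lambda_M$.

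\section{Coordinated Tracking for Networked Wave Processes}\label{s3}

The followers $u=(u_1,\dots,u_n)^T$ and the leader $u_0$ obey
\begin{align}
u_{tt}&=u_{xx}, & u_x(0)&=cu_t(0), & u_x(1)&=q(t),\label{fol}\\
u_{0,tt}&=u_{0,xx}, & u_{0,x}(0)&=cu_{0,t}(0), & u_{0,x}(1)&=0,\label{lead}
\end{align}
where $q$ is the control and $c>0$ is the constant called $c_0$ in \cite{AOP}.

\begin{assumption}\label{a1}
The follower graph is fixed, undirected and connected, and some $a_{i0}=1$.
\end{assumption}

\begin{assumption}\label{a2}
The initial states belong to $H^2\times H^1$ and satisfy the closed-loop boundary conditions.
\end{assumption}

\subsection{Problem statement}

Let $z=u-(1,\dots,1)^Tu_0$ be the tracking error and let $y=z(1,t)$. The protocol of \cite{AOP} is
\begin{equation}\label{prot}
q=-Ay-B\dot y,\qquad A=k_1\M,\quad B=k_2\M .
\end{equation}
Write $a=k_1\lambda_m$ and $b=k_2\lambda_m$. The objective is
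\begin{equation}\label{goal}
\max_{x\in[0,1]}|z(x,t)|^2\le\delta e^{-\alpha t},\qquad t\ge0,
\end{equation}
which bounds $|u_i-u_0|^2$ for every follower at once.

\subsection{Convergence analysis}

Choose any rate $\alpha$ with
\begin{equation}\label{rate}
0<\alpha<\min\Big\{\frac14,\ c,\ \frac1c,\ \frac{a}{b+c}\Big\},
\end{equation}
and put $\gamma=\alpha/2$ and $v=e^{\gamma t}z$. Define
\begin{equation}\label{F}
F(t)=\|v_t\|^2+\|v_x\|^2+\gamma^2\|v\|^2+v(1)^T(A-\gamma B)v(1)-\gamma c|v(0)|^2,
\qquad
\kappa=\frac{a-\gamma b}{1+a-\gamma b}-\gamma c .
\end{equation}
By \eqref{rate}, $a-\gamma b>\alpha c$ and $\alpha c<1$, so that $\kappa>\frac{\alpha c}{1+\alpha c}-\frac{\alpha c}2>0$. The number $F(0)$ is explicit in the data, since $v=z$ and $v_t=z_t+\gamma z$ at $t=0$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k_1>0$, $k_2\ge0$. Then \eqref{fol}--\eqref{prot} has a unique global classical solution. For every $\alpha$ satisfying \eqref{rate}, the estimate \eqref{goal} holds with
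\begin{equation}\label{delta}
\delta=\frac{F(0)}{\kappa(1-4\alpha)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The error solves \eqref{P} without disturbances, and so does the leader with $A=B=0$. Lemma~\ref{wp}(a) therefore gives existence and uniqueness.

\emph{Energy.} The rescaled error satisfies
\[
v_{tt}=v_{xx}-\gamma^2v+\alpha v_t,\qquad v_x(0)=cv_t(0)-\gamma cv(0),\qquad v_x(1)=-(A-\gamma B)v(1)-Bv_t(1).
\]
Multiplying by $v_t$ and integrating by parts gives
\begin{equation}\label{en}
\tfrac12\dot F=\alpha\|v_t\|^2-c|v_t(0)|^2-v_t(1)^TBv_t(1).
\end{equation}
Since $A-\gamma B=(k_1-\gamma k_2)\M\ge(a-\gamma b)I$, inequality \eqref{cs} with $p=1$, $q=a-\gamma b$ gives
\begin{equation}\label{low}
F\ge\|v_t\|^2+\kappa\max_x|v|^2 .
\end{equation}

\emph{Propagation.} Apply d'Alembert's formula from the end $x=0$, where $z_x=cz_t$. For $t\ge x$ it reads $z(x,t)=\frac{1+c}2z(0,t+x)+\frac{1-c}2z(0,t-x)$. Rescaling and differentiating in $t$,
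\[
v_t(x,t)=\tfrac{1+c}2e^{-\gamma x}\,v_t(0,t+x)+\tfrac{1-c}2e^{\gamma x}\,v_t(0,t-x).
\]
Put $m=\max\{1,c\}$, so that $\alpha<c/m^2$ by \eqref{rate}. The absolute values of the two coefficients add up to $m\cosh\gamma x-\frac cm\sinh\gamma x$. This is at most $m$, because $\tanh(\gamma x/2)\le\alpha<c/m^2$. For $T\ge2$, use the triangle inequality in $L_2(1,T-1)$ for each $x$, square, and integrate over $x$:
\begin{equation}\label{obs}
\alpha\int_1^{T-1}\|v_t\|^2dt\le\alpha m^2\int_0^T|v_t(0,t)|^2dt\le c\int_0^T|v_t(0,t)|^2dt .
\end{equation}

\emph{Conclusion.} Integrate \eqref{en} over $[0,T]$, with any $T>0$. By \eqref{obs}, the damping term cancels the source $\alpha\|v_t\|^2$ outside a set of times of length at most $2$. On that set, $\|v_t\|^2\le F$ by \eqref{low}. Hence
\[
F(T)\le F(0)+4\alpha\max_{[0,T]}F .
\]
Maximizing over $T\le t$ gives $F(t)\le F(0)/(1-4\alpha)$. Now \eqref{low} and $|z|^2=e^{-\alpha t}|v|^2$ give \eqref{goal}.
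\end{IEEEproof}

\medskip
To compare constants, recall that \cite[Theorem~1]{AOP} asserts the componentwise form of \eqref{goal} with $\alpha_0=\mu/\tau_2$ and $\delta_0=(1+\sqrt2)V(0)/\tau_1$, where
\begin{align*}
V&=\tfrac12\big(\|z_t\|^2+\|z_x\|^2+y^TAy\big)+\rho_1\Big(y^T\!\int z_t+\tfrac12y^TBy\Big)-\rho_2\int(1-x)z_t^Tz_x,\\
\tau_1&=\min\big\{\tfrac12(1-\rho_1-\rho_2),\ a+\rho_1b-\rho_1\big\},\qquad
\mu=\min\big\{\tfrac12(\rho_2-\rho_1),\ \rho_1(a-\tfrac c2)\big\},\\
\tau_2&=\max\big\{\tfrac12(1+\rho_1+\rho_2),\ k_1\lambda_M+\rho_1,\ k_2\lambda_M+\rho_1\big\}.
\end{align*}
Of its hypotheses (33)--(35), only the following consequences are needed:
\begin{equation}\label{old}
a>\frac c2,\qquad 0<\rho_1<\rho_2<\frac{2c}{1+c^2},\qquad \rho_1+\rho_2<1 .
\end{equation}

\begin{corollary}\label{c1}
Under \eqref{old}, the rate $\alpha_0$ satisfies \eqref{rate}. Thus Theorem~\ref{t1} gives every rate asserted in \cite[Theorem~1]{AOP}.
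\end{corollary}

\begin{IEEEproof}
The bounds $\tau_2>a$, $\tau_2>\frac12$ and $\tau_2>\rho_1+\rho_2$ give, respectively,
\[
\alpha_0<\rho_1,\qquad \alpha_0<\rho_2-\rho_1,\qquad \alpha_0<\frac12-\frac{\rho_1}{\rho_1+\rho_2}<\frac12-\rho_1 .
\]
Adding the first to each of the others yields $\alpha_0<\rho_2/2<\min\{c,1/c\}$ and $\alpha_0<\frac14$. Finally, $\tau_2>b$ and $\rho_1<\frac12$ give $\alpha_0(b+c)<\mu+\rho_1c\le\rho_1(a+\frac c2)<a$.
\end{IEEEproof}

\begin{remark}\label{r1}
The prefactor $\delta_0$ is false in general. Take $n=1$, $\M=1$, a leader at zero, $c=\rho_2=0.1$, $k_1=k_2=0.5$ and $\rho_1=0.01$. Start from $z=3-x$, $z_t=-10(1-x)^N$ with an integer $N\ge2$. All hypotheses of \cite[Theorem~1]{AOP} hold, and $\tau_1=0.445$. As $N\to\infty$, $V(0)\to1.51$, so eventually $\delta_0<8.2$, whereas $|z(0,0)|^2=9$. (A factor $\frac12$ is lost between (38) and (40) of \cite{AOP}.) In the same example, \eqref{delta} tends to the exact value $9$ as $N\to\infty$ and $\alpha\to0$.

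Corollary~\ref{c3} below proves the printed pair $(\delta_0,\alpha_0)$ whenever $a\ge1$. For $a<1$, \eqref{delta} replaces $\delta_0$ at the same rate $\alpha_0$. It is not claimed to be smaller, for all data, than other possible corrections of $\delta_0$.
\end{remark}

\section{ISS Analysis under Boundary and In-Domain Disturbances}\label{s4}

Now add disturbances $f$, $\psi_0$, $\psi_1$ to the three equations \eqref{fol}, in this order. The error then solves \eqref{P}. As in \cite{AOP}, it is measured by $V_0=\|z_t\|^2+\|z_x\|^2+|y|^2$. Choose $\epsilon,\xi>0$ and $\rho$ with
\begin{equation}\label{par}
\epsilon+\xi<\rho<\frac{2c}{1+c^2},
\end{equation}
and define
\[
h=\tfrac12(|z_t|^2+|z_x|^2),\qquad j=z_t^Tz_x,\qquad w=\rho(1-x)+\epsilon x,\qquad W=\int(h-wj)+\tfrac12y^TAy .
\]
Since $|j|\le h$ and $0<w\le\rho<1$,
\begin{equation}\label{eq}
\tfrac12\min\{1-\rho,a\}\,V_0\le W\le\tfrac12\max\{1+\rho,k_1\lambda_M\}\,V_0 .
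\end{equation}
Put $d=c-\frac\rho2(1+c^2)>0$ and
\[
\nu=\frac{\epsilon a}{2+\epsilon b},\quad
\beta=\min\Big\{\frac{\rho-\epsilon-\xi}{1+\rho},\nu\Big\},\quad
g_0=\frac1{4d},\quad g_1=\frac1{2(b+\epsilon)}+\frac\epsilon2,\quad g_f=\frac{1+\rho^2}{2\xi}.
\]

\begin{theorem}\label{t2}
Let Assumption \ref{a1} and \eqref{par} hold, and let $k_1>0$, $k_2\ge0$. Let the initial states lie in $H^1\times L_2$, and let $f\in L^{loc}_\infty(L_2)$ and $\psi_0,\psi_1\in C^2$. Then the disturbed closed loop has a unique global weak solution, and
\begin{equation}\label{iss}
W(t)\le W(0)e^{-\beta t}+\frac1\beta\Big[g_0E_s(|\psi_0|^2)+g_1E_s(|\psi_1|^2)+g_fE_s(\|f\|^2)\Big].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Solvability follows from Lemma~\ref{wp}(b), applied to the leader and to the error. For a classical solution, $h_t=j_x+f^Tz_t$ and $j_t=h_x+f^Tz_x$. One integration by parts gives
\begin{equation}\label{id}
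\dot W=-(\rho-\epsilon)\int h+\int f^T(z_t-wz_x)+R_0+R_1,
\end{equation}
where $R_0=(\rho h-j)(0)$ and $R_1=(j-\epsilon h)(1)+\dot y^TAy$.

In the interior, $|z_t-wz_x|^2\le2(1+\rho^2)h$, so $f^T(z_t-wz_x)\le\xi h+g_f|f|^2$. At $x=0$, completing the square in $z_t(0)$ gives
\[
R_0=-d|z_t(0)|^2-(1-\rho c)z_t(0)^T\psi_0+\tfrac\rho2|\psi_0|^2\le\frac{1-\rho^2}{4d}|\psi_0|^2\le g_0|\psi_0|^2 .
\]
At $x=1$,
\begin{equation}\label{R1}
R_1=\dot y^T\psi_1-\dot y^TB\dot y-\tfrac\epsilon2|\dot y|^2-\tfrac\epsilon2|z_x(1)|^2 .
\end{equation}
The protocol itself now bounds $y$, which makes a second auxiliary functional unnecessary. Write $A^{1/2}y=A^{-1/2}(Ay+B\dot y)-A^{-1/2}B\dot y$ and note that $BA^{-1}B=\frac baB$. Since $\frac1\nu=\frac2{\epsilon a}+\frac ba$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{key}
\nu\,y^TAy\le\tfrac\epsilon2|Ay+B\dot y|^2+\dot y^TB\dot y .
\end{equation}
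Here $|Ay+B\dot y|^2=|\psi_1-z_x(1)|^2\le2|\psi_1|^2+2|z_x(1)|^2$. Also, $\dot y^T\psi_1\le\frac12\dot y^T(B+\epsilon I)\dot y+\frac1{2(b+\epsilon)}|\psi_1|^2$. Therefore $R_1\le-\frac\nu2y^TAy+g_1|\psi_1|^2$.

As $W\le(1+\rho)\int h+\frac12y^TAy$, these bounds turn \eqref{id} into
\[
\dot W\le-\beta W+g_0|\psi_0|^2+g_1|\psi_1|^2+g_f\|f\|^2 .
\]
Multiply by $e^{\beta t}$ and integrate. The integrated inequality extends to weak solutions by Lemma~\ref{wp}(b), and it implies \eqref{iss}.
\end{IEEEproof}

\medskip
The hypotheses (64)--(66) of \cite[Theorem~2]{AOP} involve two further parameters $\xi_1,\xi_2>0$ and imply
\begin{equation}\label{old2}
a>\frac{c+3}2,\qquad b>\frac12,\qquad 0<\rho_1<\min\{1-\rho_2,\ \rho_2-\xi_1\},\qquad \rho_2(1+c+c^2)<2c-\xi_2 .
\end{equation}
Its constants are
\[
\mu_2=\min\Big\{\frac{\rho_2}4,\frac{\rho_2-\rho_1-\xi_1}2,\rho_1\Big(a-\frac{c+3}2\Big)\Big\},\quad
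q_0=\frac1{2\xi_2}+\frac{\rho_1+\rho_2(c+1)}2,\quad q_f=\frac1{2\xi_1}+\frac{\rho_1}2+\rho_2 .
\]

\begin{corollary}\label{c2}
In the setting of Theorem~\ref{t2}, if \eqref{old2} holds, then
\begin{equation}\label{iss2}
V_0(t)\le\frac{\tau_2}{\tau_1}V_0(0)e^{-\mu_2t/\tau_2}
+\frac{\tau_2}{\mu_2\tau_1}\Big[q_0E_s(|\psi_0|^2)+E_s(|\psi_1|^2)+q_fE_s(\|f\|^2)\Big].
\end{equation}
\end{corollary}

\begin{IEEEproof}
Take $\rho=\rho_2$, $\epsilon=\rho_1/2$ and $\xi=\max\{\xi_1,\rho_2/2\}$. Then $\rho-\epsilon-\xi\ge\mu_2>0$ and $2d>\xi_2$, so \eqref{par} holds. Since $\rho_2<\frac{2c}{1+c}\le\frac{1+c}2$, one has $1+\rho<a<\tau_2$. From $\tau_2>\max\{a,b\}$ and $\rho_1<\frac12$,
\[
\nu\tau_2=\frac{\rho_1a\tau_2}{4+\rho_1b}\ge\frac{2\rho_1a^2}{8+a}>\rho_1\Big(a-\frac32\Big)\ge\mu_2,
\]
where the strict inequality is $a^2-\frac{13}2a+12>0$. Thus $\beta\ge\mu_2/\tau_2$. Moreover,
\[
g_0<\frac1{2\xi_2}<q_0,\qquad g_1<\frac1{1+\rho_1}+\frac{\rho_1}4<1,\qquad g_f\le\frac1{2\xi_1}+\rho_2<q_f .
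\]
By \eqref{eq}, $\tau_1V_0\le W\le\tau_2V_0$, so \eqref{iss} implies \eqref{iss2}.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{iss2} is (69) of \cite{AOP}, except that the first term is printed there with coefficient $1$. That version is false. Take $n=1$, $\M=1$, no disturbances, admissible gains with $\theta=k_1/(1+k_2)>1$, and the initial error $z=1$, $z_t=0$. For $0<t\le1$ the weak solution is $z=\exp(-\theta\max\{t+x-1,0\})$. Hence $V_0(t)=\theta-(\theta-1)e^{-2\theta t}>1=V_0(0)$.
\end{remark}

Identity \eqref{id} also gives the printed constants of the synchronization theorem when $a\ge1$.

\begin{corollary}\label{c3}
In the undisturbed setting of Theorem~\ref{t1}, if \eqref{old} holds and $a\ge1$, then \eqref{goal} holds with $\delta=\delta_0$ and $\alpha=\alpha_0$.
\end{corollary}

\begin{IEEEproof}
Take $\rho=\rho_2$ and $\epsilon=\rho_1$. Without disturbances, $R_0\le0$, and \eqref{R1} and \eqref{key} give $R_1\le-\nu y^TAy$. Since $2\tau_2\ge1+\rho_2$ and $\tau_2\ge\max\{1,b\}+\rho_1\ge1+\rho_1b$, identity \eqref{id} yields
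\[
\dot W\le-\min\Big\{\frac{\rho_2-\rho_1}{1+\rho_2},2\nu\Big\}W\le-\alpha_0W .
\]
As $a\ge1$, one has $2\tau_1=1-\rho_1-\rho_2$, and bounding each of the two mixed integrals in $V$ by $V_0/2$ gives $V\ge\tau_1V_0$. Furthermore,
\[
W-V\le-\rho_1\int z_t^T(xz_x+y)\le\rho_1V_0/\sqrt2 .
\]
Hence $2W\le\big(1-\rho_2+(\sqrt2-1)\rho_1\big)V/\tau_1$. Now \eqref{cs} with $p=1-\rho_2$, $q=1$ gives
\[
\max_x|z|^2\le\Big(1+\frac1{1-\rho_2}\Big)2W(0)e^{-\alpha_0t}
\le\Big[2-\rho_2+(\sqrt2-1)\Big(\rho_1+\frac{\rho_1}{1-\rho_2}\Big)\Big]\frac{V(0)}{\tau_1}e^{-\alpha_0t}.
\]
The bracket is less than $1+\sqrt2$, because $\rho_1<\rho_2$ and $\rho_1<1-\rho_2$.
\end{IEEEproof}

\section{Numerical Results}\label{s5}

The network simulated in \cite{AOP} has $c=2.5$, $k_1=30$, $k_2=10$, $\lambda_m\approx0.198$ and $\lambda_M\approx3.247$. Here $\tau_2>97$, so every admissible choice of $\rho_1,\rho_2$ gives $\alpha_0<0.0036$ and $\mu_2/\tau_2<0.0014$. Theorem~\ref{t1} guarantees every rate $\alpha<0.25$. Theorem~\ref{t2} with $\rho=0.5$ and $\epsilon=\xi=0.1$ guarantees $\beta=0.2$. Neither of these rates depends on $\lambda_M$.

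\section{Conclusion}\label{s6}

Over a connected undirected graph linked to the leader, exponential synchronization of the wave network follows from the energy identity of the rescaled error and d'Alembert's formula. One affine multiplier gives ISS. Both results hold for all $k_1>0$ and $k_2\ge0$. The arguments use the symmetry of $\M$, so directed follower graphs are not covered.

\end{document}
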